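# Controllability of a 3D linear two-fluid system from a spherical interface: exceptional containers and algebraic walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear model for a spherical bubble of viscous fluid surrounded by a second fluid, in a bounded container of $\mathbb R^3$. Inertia is kept, and the control is a force on the whole interface. For the planar system, Court proposed a condition on the radius of the bubble for approximate controllability. We show that no such condition can suffice in dimension 3, and we determine all the Lipschitz containers in which approximate controllability fails. They are solids of revolution bounded by resonant spheres and Legendre cones. We also construct containers in which the system is approximately controllable but is not null controllable in any time. In the opposite direction, suppose that the wall is smooth and contains a piece of an algebraic surface which misses the centre of the bubble, this piece not lying on a concentric sphere. Then the fluids can be brought exactly to rest in any time, with any sufficiently regular final displacement compatible with incompressibility.

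## 1 Introduction

A force applied to the surface of a drop acts on two fluids at once. It can therefore miss a motion in which both fluids are at rest on the interface and exert opposite stresses on it. Whether such a motion exists depends on the container. We study this dependence in dimension 3.

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain containing the closure of a ball $\Omega^-$ centred at $0$. Set $\Gamma=\partial\Omega^-$, with outward normal $n$, and $\Omega^+=\Omega\setminus\overline{\Omega^-}$. We consider the three-dimensional version of the linear system of [Cou23]:

$$
\begin{aligned}
\rho^\pm\partial_tu^\pm-\operatorname{div}\sigma(u^\pm,p^\pm)=0,\quad \operatorname{div}u^\pm&=0&&\text{in }\Omega^\pm\times(0,T),\\
u^+&=0&&\text{on }\partial\Omega\times(0,T),\\
u^+=u^-=\partial_tZ,\quad -[\sigma(u,p)]n&=\mu\Delta_\Gamma Z+g&&\text{on }\Gamma\times(0,T),\\
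u(0)=u_0,\quad Z(0)&=Z_0.
\end{aligned}\tag{1}
$$

Here $\sigma(u,p)=2\nu\varepsilon(u)-p\mathrm I$, $Z$ is the displacement of the interface, and $g$ is the control. The constants $\rho^\pm,\nu^\pm,\mu$ are positive. We choose units in which $\Gamma$ has radius $1$ and $\rho^+=\nu^+=1$, and we write $\beta=\sqrt{\rho^-/\nu^-}$ and $r=|x|$.

We refer to [DS21] for the underlying free boundary problem. Court studied its stabilization in the plane without inertia [Cou22]. With inertia, he stated approximate controllability when the radius avoids scaled zeros of $J_1$ [Cou23, Theorem 4.2]. As printed, that hypothesis excludes every radius, because each positive zero of $J_1$ produces a Stokes eigenvalue of the disk. We do not use that theorem.

The ball is already an exceptional domain for the hydro-elastic system of Lions and Zuazua [LZ96]. Galkowski and Léautaud [GL17] proved null controllability of the heat equation from an interior hypersurface, using both a single and a double layer. They conjectured exponential lower bounds for a single trace of Laplace eigenfunctions on curved hypersurfaces. In (1) only the single layer is available.

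Our results hold for every radius and every pair of fluids.

- Theorem 4.2 lists the Lipschitz containers in which approximate controllability fails. Only the concentric balls among them are of class $C^1$.
- Theorem 4.3 gives a large family of these containers, and another in which approximate controllability holds but null controllability fails in every time.
- Theorem 6.1 gives exact controllability to rest in any time, for smooth walls containing a suitable algebraic piece. It covers every ellipsoid other than a concentric ball, and every smooth container with a flat bottom. It rests on a lower bound for a single trace, Theorem 5.1.

We do not know whether Theorem 6.1 extends to all smooth containers other than concentric balls.

Section 2 fixes the functional setting, and Section 3 describes the eigenfunctions that vanish on $\Gamma$. The three results above are proved in Sections 4 to 6.

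## 2 On the functional setting

Let $\mathbf V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\}$, and let $\mathbf H$ be its closure for the product $(u,v)=\int_\Omega\rho\,u\cdot v$. The form $\mathfrak a(u,v)=2\int_\Omega\nu\,\varepsilon(u):\varepsilon(v)$ defines a positive self-adjoint operator $A$. It has an orthonormal basis of eigenfunctions $v_j$, with pressures $p_j$ and eigenvalues $\omega_j^2\ge cj^{2/3}$. The trace operator $B^*v=v|_\Gamma$ maps $\mathbf V$ onto

$$\mathcal Z=\Big\{Z\in\mathbf H^{1/2}(\Gamma):\int_\Gamma Z\cdot n=0\Big\}.$$

A *solution* of (1) is a pair $(u,Z)$ with the given initial data such that $u\in L^2(0,T;\mathbf V)$ and

$$u'+Au=BG,\qquad Z'=B^*u,\qquad G:=g+\mu\Delta_\Gamma Z\in L^2(0,T;\mathbf H^{-1/2}(\Gamma)).\tag{2}$$

It is unique, by the energy identity. We may choose $G$ first, solve (2), and then read off $g$.

We use elliptic regularity [ADN64] in the following form. Suppose that $Ay=f+Bb$, with $f$ piecewise $H^k$ and $b\in\mathbf H^{k+1/2}(\Gamma)$. Then $y$ is $H^{k+2}$ and its pressure is $H^{k+1}$ on each side up to $\Gamma$, and also up to $\partial\Omega$ if the wall is smooth. In particular, zero initial data and $G\in C_c^\infty((0,T)\times\Gamma)$ give a smooth $g$. For a smooth wall, each piecewise Sobolev norm of $(v_j,p_j)$ grows at most polynomially in $\omega_j$.

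## 3 On the hidden modes

A *hidden mode* is an eigenfunction of $A$ that vanishes on $\Gamma$.

### 3.1 Toroidal and poloidal fields

Let $\mathcal H_l$ be the space of harmonic homogeneous polynomials of degree $l$. For $P\in\mathcal H_l$ with $l\ge1$, the field $v=f(r)\,x\times\nabla P$ is divergence free. It solves $-\nu\Delta v=\rho\omega^2v$ when

$$\nu\Big(f''+\frac{2l+2}{r}f'\Big)+\rho\omega^2f=0.\tag{3}$$

Let $j_l,y_l$ be the spherical Bessel functions, let $z_{l,m}$ be the $m$-th positive zero of $j_l$, and set $\omega_{l,m}=z_{l,m}/\beta$. Define $f_{l,m}(r)=r^{-l}j_l(z_{l,m}r)$ for $r\le1$. Continue it to $r>1$ by (3), with $\omega=\omega_{l,m}$, $f(1)=0$ and $[\nu f']=0$. Its zeros in $(1,\infty)$ are the *resonant radii*

$$\mathcal S_{l,m}=\{R>1:\ j_l(\omega_{l,m})\,y_l(\omega_{l,m}R)=y_l(\omega_{l,m})\,j_l(\omega_{l,m}R)\}.$$

**Proposition 3.1.** *The hidden modes are exactly the nonzero fields $f_{l,m}(r)\,x\times\nabla P$, with $l,m\ge1$ and $P\in\mathcal H_l$, that vanish on $\partial\Omega$.*

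*Proof.* These toroidal fields vanish on $\Gamma$, and $\nu\nabla v$ has no jump there. They therefore solve the two-fluid eigenvalue equation in $\mathbb R^3$, with zero pressure. This proves one inclusion.

There is a second family of such solutions. For $\omega=\omega_{l+1,m}$, let $W$ solve (3) on both sides with $W(1)=1$ and $W'(1)=0$. It is regular at $0$, because $(z^{-l}j_l)'=-z^{-l}j_{l+1}$. Consider the poloidal field

$$v=\rho^{-1}\operatorname{curl}\big((W-1)\,x\times\nabla P\big),\qquad p=(l+1)\omega^2P.$$

Since $\operatorname{curl}(x\times\nabla P)=-(l+1)\nabla P$, it solves the eigenvalue equation on both sides. On $\Gamma$ we have $v=0$ and $\nu\partial_rv=-\omega^2\,n\times(x\times\nabla P)$, so the stress has no jump. Moreover

$$\rho\,x\cdot v=l(l+1)(1-W)P.\tag{4}$$

By (3), $W'^2+\omega^2W^2$ decreases strictly on $[1,\infty)$. Hence $|W|<1$ for $r>1$.

Now let $v$ be a hidden mode with eigenvalue $\omega^2$, and put $z=\beta\omega$. In $\Omega^-$, the function $x\cdot\operatorname{curl}v$ is annihilated by $\Delta+z^2$ and vanishes on $\Gamma$. The function $x\cdot v$ is annihilated by $\Delta(\Delta+z^2)$ and vanishes on $\Gamma$ with its gradient. These two functions determine a divergence-free field. Expanding them in spherical harmonics shows that $v|_{\Omega^-}$ is a sum of fields from our two families.

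The functions $j_l$ have no common positive zeros, by Siegel's theorem [Wat44, §15.28]. So the sum has at most one term from each family. Call it $\tilde v$. The difference $v-\tilde v$ vanishes in $\Omega^-$, and thus solves the constant-coefficient Stokes eigenvalue equation in all of $\Omega$. It is analytic, hence zero.

Therefore $\tilde v=0$ on $\partial\Omega$. Every ray from $0$ meets $\partial\Omega$, and toroidal fields are orthogonal to $x$. So (4) forces the poloidal term to vanish. ∎

### 3.2 Critical curves of spherical harmonics

It remains to find where $x\times\nabla P$ can vanish. The question is global, since eigenfunctions defined on part of the sphere can have non-circular critical curves [FMW23]. We examine the complexified curve, an idea familiar from the Pompeiu problem [Ebe93].

**Proposition 3.2.** *A nonzero real spherical harmonic $Y$ of degree $l\geq1$ on $\mathbb S^2$ with infinitely many critical points is invariant under the rotations about some axis.*

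*Proof.* The critical set is algebraic, so it contains an analytic arc. On this arc $Y$ equals a constant $c$, and $c\ne0$ by uniqueness in the Cauchy problem.

The formula $x=(1-zw,\ i(1+zw),\ z+w)/(z-w)$ identifies the complex sphere with $\mathbb P^1\times\mathbb P^1$ minus the diagonal. The real points are given by $w=-1/\bar z$. In these coordinates $(z-w)^lY$ is a polynomial, and

$$(z-w)^2Y_{zw}=-l(l+1)Y.\tag{5}$$

Both facts are preserved when the same Möbius map is applied to $z$ and $w$.

Let $C\subset\mathbb P^1\times\mathbb P^1$ be the irreducible curve containing the arc. We regard $z$ and $w$ as nonconstant meromorphic functions on its normalization. Off the diagonal we have $Y_z=Y_w=0$ on $C$, and $Y_{zw}\ne0$ by (5). So $C$ is locally a graph over each variable, and $z,w$ are unramified there.

We claim that $z$ and $w$ have the same ramification index at each point over the diagonal. Otherwise we may assume that $z\to0$ and $t=w/z\to0$ along a branch of $C$. Write $Y=\sum_mz^mG_m(t)$, a finite sum with $G_m$ holomorphic near $0$. Equation (5) gives

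$$(1-t)^2\big(tG_m''+(1-m)G_m'\big)=l(l+1)G_m.$$

The exponents at $t=0$ are $0$ and $m$. Thus a nonzero $G_m$ with $m<0$ has $G_m(0)\ne0$. Since $Y=c$ on the branch, no negative $m$ occurs and $G_0(0)=c$. But then $zY_w\to G_0'(0)=l(l+1)c\ne0$ along the branch, a contradiction.

Let $e_1,\dots,e_k$, with $k\geq1$, be these common indices, and let $\mathfrak g$ be the genus. By the Riemann–Hurwitz formula, $z$ and $w$ have the same degree $d$, and

$$2d-2+2\mathfrak g=\sum_i(e_i-1).$$

The intersection number of $C$ with the diagonal is $2d$, so $\sum e_i\le2d$. Hence $\mathfrak g=0$ and $k\le2$.

If $d\ge2$, this forces $k=2$ and $e_1=e_2=d$. After moving the two points to $0$ and $\infty$, the function $z/w$ has no zero or pole. It is then constant, which contradicts $d\ge2$.

So $d=1$, $C$ is a plane section, and the arc is circular. The derivative of $Y$ under rotation about the axis of this circle is an eigenfunction with zero Cauchy data on the arc. It vanishes identically. ∎

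## 4 Approximate controllability

We adapt [Cou23, Definition 4.1], including in the target space the constraints that every solution satisfies.

**Definition 4.1.** System (1) is *approximately controllable* at time $T$ if the states of $\mathbf V\times\mathcal Z$ reached from $(0,0)$ with $g\in L^2(0,T;\mathbf H^{1/2}(\Gamma))$ are dense in $\mathbf V\times\mathcal Z$.

Let $\mathcal L_l$ denote the Legendre polynomial of degree $l$.

**Theorem 4.2.** *Let $\Omega$ be Lipschitz and $T>0$. System (1) fails to be approximately controllable at time $T$ if and only if there are $l,m\ge1$ and an axis through $0$, with polar angle $\theta$, such that*

$$\partial\Omega\subset\{r\in\mathcal S_{l,m}\}\cup\{\mathcal L_l'(\cos\theta)=0\}.\tag{6}$$

*If $\Omega$ is of class $C^1$, this means that $\Omega$ is a ball centred at $0$ with a resonant radius.*

*Proof.* We first check Fattorini's criterion [Fat66]: approximate controllability is equivalent to the absence of hidden modes. By (2), a hidden mode is orthogonal to every reachable velocity.

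Conversely, assume that there is no hidden mode, and let $(\phi,\zeta)\in\mathbf V'\times\mathbf H^{-1/2}(\Gamma)$ annihilate the reachable states. Put $y=A^{-1}B\zeta$. Since $Z(T)=B^*A^{-1}\big(\int_0^TBG\,dt-u(T)\big)$, testing with smooth compactly supported $G$ gives

$$B^*\big(e^{-tA}(\phi-y)+y\big)=0$$

for $0<t<T$, and then for all $t>0$ by analyticity. Letting $t\to\infty$ gives $B^*y=0$. Thus $\mathfrak a(y,y)=\langle\zeta,B^*y\rangle=0$, so $y=0$ and $\zeta$ vanishes on $\mathcal Z$. Each spectral component of $\phi$ now has zero trace on $\Gamma$, so $\phi=0$.

If (6) holds, Proposition 3.1 with $P=r^l\mathcal L_l(\cos\theta)$ provides a hidden mode. Conversely, let $f_{l,m}\,x\times\nabla P$ be a hidden mode, which we may take real. By Proposition 3.2, the zero set of $x\times\nabla P$ consists of finitely many rays and possibly the cones in (6). Finitely many rays are nowhere dense in a Lipschitz surface, so (6) follows.

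Finally, let $\Omega$ be of class $C^1$ and satisfy (6). The radial component of the unit normal to $\partial\Omega$ is continuous, with values in $\{0,\pm1\}$. On each component of $\partial\Omega$ it equals $\pm1$ at a point farthest from $0$, hence everywhere. So each component is a sphere centred at $0$, and $\Omega$ is a ball. ∎

To obtain examples, let $0=\theta_0<\dots<\theta_l=\pi$ be the critical points of $\mathcal L_l(\cos\theta)$. For $R\in(1,\infty)^l$ define the Lipschitz domain

$$\Omega_l(R)=\operatorname{int}\bigcup_{i=1}^l\{r\le R_i,\ \theta_{i-1}\le\theta\le\theta_i\}.$$

**Theorem 4.3.** *Fix $l\ge1$.*

1. *The set of $R$ for which (1) is not approximately controllable in $\Omega_l(R)$ is countable and dense in $(1,\infty)^l$.*
2. *For a residual set of $R$, system (1) is approximately controllable in every time, but there is $u_0\in\mathbf V$ such that no solution starting from $u_0$ satisfies $u(T)=0$, whatever $T$, $Z_0$ and $g$.*

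*Proof.* On $(1,\infty)$ the function $r^{l+1}f_{l,m}$ solves $y''+(\omega_{l,m}^2-l(l+1)r^{-2})y=0$. By Sturm comparison, $\mathcal S_{l,m}$ meets any given open subinterval of $(1,\infty)$ when $m$ is large. This gives density in the first statement. Countability holds because (6) forces each $R_i$ to be resonant.

For the second statement we use near resonances, as Dolecki did for pointwise control [Dol73]. Let $P=r^l\mathcal L_l(\cos\theta)$ and $\varpi_m=\omega_{l,m}$. Let $\phi_m=c_mf_{l,m}\,x\times\nabla P$, normalized by $\rho^-\int_{\Omega^-}|\phi_m|^2=1$. By Baire's theorem there is a residual set of $R$ such that $R_1$ is not resonant and

$$\max_i|c_mf_{l,m}(R_i)|<e^{-\varpi_m^3}\quad\text{for infinitely many }m.\tag{7}$$

For these $R$, Theorem 4.2 gives approximate controllability.

Let $\chi(r)$ be smooth, with $\chi=0$ for $r\le1$ and $\chi=1$ for $r\ge\min R_i$. In the $i$-th sector put $e_m=c_mf_{l,m}(R_i)\chi(r)\,x\times\nabla P$. This field vanishes on the cones, so it is Lipschitz and divergence free. Thus $\psi_m=\phi_m-e_m$ belongs to $\mathbf V$ and vanishes on $\Gamma$. Every solution satisfies

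$$\frac d{dt}(u,\psi_m)+\varpi_m^2(u,\psi_m)=\mathfrak a(u,e_m)-\varpi_m^2(u,e_m).$$

Take $u_0=\sum_me^{-\varpi_m}\phi_m\mathbf 1_{\Omega^-}\in\mathbf V$. The terms of this sum are orthogonal. If $u(T)=0$, then for the indices in (7),

$$e^{-\varpi_m}=(u_0,\psi_m)\le C\varpi_m^2\,e^{T\varpi_m^2-\varpi_m^3}\,\|u\|_{L^1(0,T;\mathbf V)}.$$

This is false for large $m$. ∎

The angles $\theta_i$ become dense as $l\to\infty$. Hence every solid $\{r<\varrho(\theta)\}$, with $\varrho>1$ continuous, is a uniform limit of containers of either kind.

For a simple example, take identical fluids and $l=2$. Glue two half-balls of radii $z_{2,2}/z_{2,1}\approx1.578$ and $z_{2,3}/z_{2,1}\approx2.138$ along $x_3=0$. Then $r^{-2}j_2(z_{2,1}r)\,x_3\,(-x_2,x_1,0)$ is a hidden mode.

## 5 On the traces of sums of eigenfunctions

The walls above consist of concentric spheres and of algebraic surfaces passing through $0$. From now on we assume:

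**(A)** *The wall $\partial\Omega$ is $C^\infty$. It has a nonempty connected open piece which lies in the zero set of a polynomial $q$ with $q(0)\ne0$, and which does not lie in a sphere centred at $0$.*

Under (A) there is no hidden mode. Indeed, a polynomial that vanishes on an open piece of a cone in (6) vanishes at $0$.

**Theorem 5.1.** *Assume (A) and let $\delta>0$. For all large $a$, every sum $U(s)=\sum_{a/2\le\omega_j\le2a}\alpha_je^{i\omega_js}v_j$ satisfies*

$$\|U(0)\|_{\mathbf H}\le e^{a^{1+\delta}}\sup_{-1\le s\le1}\|U(s)\|_{\mathbf L^2(\Gamma)}.$$

*In particular, $\|v_j\|_{\mathbf L^2(\Gamma)}\ge\exp(-\omega_j^{1+\delta})$ for large $j$.*

The idea is that a small trace forces $U$ to be close to a multipole field of degree $O(a)$. We follow this field along the complexified wall. Its incoming and outgoing parts separate where $\operatorname{Im}r$ is large, and their coefficients can be read where $r$ is close to $0$.

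### 5.1 Negligible families

Consider families $f(s)=\sum_{a/2\le\omega_j\le2a}e^{i\omega_js}f_j$, indexed by a sequence $a\to\infty$. Their values lie in Banach spaces that may depend on $a$. We call $f$ *moderate* if $\sum\|f_j\|\le e^{Ca\log a}$. In that case, for complex $s$,

$$\|f(s)\|\le e^{Ca\log a+2a|s|},\qquad\text{and}\qquad\|f(s)\|\le e^{Ca\log a-\frac a2\operatorname{Im}s}\ \text{ if }\operatorname{Im}s\ge0.\tag{8}$$

A moderate family is *negligible* if $\sup_{[-1,1]}\|f\|\le e^{-a^{1+\delta}}$ for some $\delta>0$ and all large $a$.

An inequality $\|f\|_1\le C\|f\|_2^\vartheta\|f\|_3^{1-\vartheta}$, with $\vartheta>0$, transfers negligibility from the second norm to the first when $f$ is moderate in the third. We use this for Sobolev interpolation and for the three-spheres inequality. We also use it for the two-constants inequality, which carries smallness of a holomorphic function from a real open set to compact subsets of a connected complex neighbourhood.

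**Lemma 5.2.** *Let $f$ be moderate.*

1. *If the $L^2$ norm of $f$ on a fixed segment of $\mathbb C$ is $O(e^{-a^{1+\delta}})$, then for small $\eta>0$ and large $a$ we have $\|f(s)\|\le e^{-a^{1+2\eta}}$ on $|s|\le a^\eta$. In particular, $f$ and its derivatives are negligible.*
2. *The family $f$ is negligible if, for some $\eta>0$,*
$$\|f(s)\|\le e^{-3}\sup_{|t|\le1/a}\|f(s+t)\|+e^{-a^{1+\eta}}\quad\text{for }|s|\le a^\eta.$$

*Proof.* For the first statement, interpolation gives a uniform bound $e^{-ca^{1+\delta}}$ on the segment. In the disk $|s|<a^{2\eta}$, the segment has harmonic measure at least $1/3$ at the points with $|s|\le a^\eta$. At these points (8) gives $\log\|f(s)\|\le-\frac c3a^{1+\delta}+3a^{1+2\eta}$. Take $2\eta<\delta$.

For the second, start from $s\in[-1,1]$ and iterate $N=\lfloor a^{1+\eta}/2\rfloor$ times. By (8), $\|f(s)\|\le e^{Ca\log a-N}+2e^{-a^{1+\eta}}$. ∎

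Cauchy's estimate gives $\|f''(s)\|\le2a^2\sup_{|t|\le1/a}\|f(s+t)\|$, and $2/49<e^{-3}$. So the second statement applies whenever

$$\|f(s)\|\le(7a)^{-2}\|f''(s)\|+e^{-a^{1+\eta}}\quad\text{for }|s|\le a^\eta.\tag{9}$$

**Lemma 5.3.** *Let $U$ be a family of divergence-free weak solutions of $\rho\,\partial_s^2U-\operatorname{div}\sigma(U,p)=0$ in $\{r<R\}$, where $R>1$. Assume that it is moderate in every piecewise Sobolev norm. If $U$ is negligible in $L^2$ on one side of $\Gamma$, then it is negligible in $L^2(\{r<R'\})$ for every $R'<R$.*

*Proof.* On the given side, $U$ and $\partial_s^2U$ are negligible in $H^1$. Hence $U$ solves in the whole ball the system with the constant coefficients $\rho,\nu$ of the other side, up to a source that is negligible in $H^{-1}$.

It follows that $(x,y)\mapsto\operatorname{curl}U(x,i\sqrt{\rho/\nu}\,y)$ has a Laplacian of size $e^{-a^{1+\delta}}$ in $H^{-2}_{\rm loc}$, for some $\delta>0$. Subtract the Newtonian potential of a cut-off of this Laplacian, and apply the three-spheres inequality to the harmonic remainder. With Lemma 5.2, this shows that $\operatorname{curl}U$ is negligible on smaller balls. The same argument applied to $\Delta U=-\operatorname{curl}\operatorname{curl}U$ concludes. ∎

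**Lemma 5.4.** *Let $x_0\in\Omega^+$, or let $x_0\in\partial\Omega$ be a point near which the wall is analytic. Then all the $v_j$ extend holomorphically to a fixed complex neighbourhood of $x_0$, where $|v_j|\le Ce^{C\omega_j}$.*

*Proof.* We add two variables to remove the frequency from the equation. Solve $\Delta\phi=p_j$ in $\Omega^+$ with $\phi=0$ on $\partial\Omega^+$. For $y\in\mathbb R^2$ set

$$E=e^{\omega_j(y_1+iy_2)},\qquad\Phi=(v_jE,\ \phi\nabla_yE),\qquad\pi=p_jE.$$

Then $\Phi=0$ on $\partial\Omega\times\mathbb R^2$. In the five variables $(x,y)$ we have

$$-D_k\Phi_k+\partial_k\pi=0\quad(1\le k\le5),\qquad\operatorname{div}\Phi=0,$$

where $D_k=\Delta_x+2\partial_{y_1}^2+\partial_{y_2}^2$ for $k\le3$, and $D_k=\Delta_{x,y}$ for $k=4,5$.

This boundary problem does not depend on $j$. It is elliptic in the sense of [ADN64] and satisfies the complementing condition. Indeed, in the symbol equation and in the half-line problem, multiplication by $\bar\Phi$ eliminates $\pi$ and leaves a positive definite form.

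Solutions of such a problem are analytic up to an analytic boundary [Mor66, §§6.6–6.7]. Consider the Banach space of $C^3$ solutions on a fixed compact neighbourhood of $(x_0,0)$ in $\overline{\Omega^+}\times\mathbb R^2$. It is the union over $N$ of the closed symmetric convex sets

$$\{|\partial^\alpha\Phi(x_0,0)|\le N^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\}.$$

Baire's theorem gives $|\partial^\alpha\Phi(x_0,0)|\le C^{|\alpha|+1}\alpha!\,\|(\Phi,\pi)\|_{C^3}$. For our solution this norm is at most $Ce^{C\omega_j}$. ∎

### 5.2 The complexified wall

After shrinking the piece in (A), we may assume that $q$ is irreducible, that $q(0)=1$, and that $\nabla q$ and the tangential gradient of $|x|$ do not vanish on the piece.

We now treat $r$ as a complex variable, and $x\cdot x$ denotes the bilinear product. Let $X$ be the irreducible component of

$$\{(x,r)\in\mathbb C^4:\ q(x)=0,\ r^2=x\cdot x\}$$

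that contains the points $(x,|x|)$ of the piece. The projection $X\to\{q=0\}$ is finite, hence onto.

Since $r$ is not constant on $X$, we may relabel the coordinates so that $r$ and $x_1$ are algebraically independent on $X$. There is then a nonzero $D\in\mathbb C[r,x_1]$ such that each $Dx_i$ is integral over $\mathbb C[r,x_1]$. Fix a small closed disk $K$ in the piece on which $D\ne0$, and regard it as a subset of $X$.

**Lemma 5.5.** *There is $C$ such that every polynomial $Q(x,r)$ of degree at most $N$, with $N\geq 1$, satisfies*

$$|Q(x,r)|\le(2+|x|)^{CN}\sup_K|Q|\quad\text{on }X,\tag{10}$$

$$\sup_K|Q|\le M^{CN}\sup_{X_M^\pm}|Q|\quad\text{for }M\ge C,\tag{11}$$

*where $X_M^\pm=\{(x,r)\in X:\ |r\mp iM|\le1,\ |x|\le M^C\}$.*

*Proof.* Estimate (10) is Sadullaev's Bernstein–Walsh inequality [Sad83], valid for any non-pluripolar compact subset of an irreducible algebraic variety. It applies because $K$ is a totally real disk of maximal dimension.

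For (11), note that $D^NQ$ is integral over $\mathbb C[r,x_1]$. Its characteristic polynomial $t^k+e_1t^{k-1}+\dots+e_k$ over $\mathbb C(r,x_1)$ therefore has polynomial coefficients, and $k$ depends only on $X$. For generic $(r,x_1)$, its roots are the values of $D^NQ$ on the fibre. Since $|Dx|\le C(1+|r|+|x_1|)^C$ on $X$, we get $\deg e_i\le CN$.

Fix a closed disk in the variable $x_1$ on which the leading coefficient of $D$, as a polynomial in $r$, does not vanish. On its product with $\{|r\mp iM|\le1\}$ we have $c\le|D|\le M^C$, so the fibres lie in $X_M^\pm$. Thus $|e_i|\le(M^{CN}\sup_{X^\pm_M}|Q|)^i$ on this bidisk.

By the degree bound, the same estimate holds on the projection of $K$, with a larger $C$. It bounds the root $D^NQ$ on $K$, which gives (11). ∎

Let $\mathcal N=\{\xi\in\mathbb C^3:\xi\cdot\xi=0,\ |\xi|=1\}$, with its rotation-invariant probability measure. For $P\in\mathcal H_l$,

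$$P(y)=(2l+1)\int_{\mathcal N}P(\xi)\,(y\cdot\bar\xi)^l\,d\xi.\tag{12}$$

Indeed, the integral defines an operator on $\mathcal H_l$ that commutes with rotations and has trace $1$, so Schur's lemma applies.

**Lemma 5.6.** *There is $c>0$ such that, for all large $M$ and all $\xi\in\mathcal N$, some $(x,r)\in X$ satisfies*

$$|x|\le M,\qquad M^{-1}\le|r|\le M^{-c},\qquad\Big|\frac{x}{Mr^2}-\xi\Big|\le M^{-c}.$$

*Proof.* Write $q=\sum(x\cdot x)^jh_{j,k}$ with $h_{j,k}\in\mathcal H_k$. Among the nonzero terms, let $d$ be the largest value of $j+k$ and $k_*$ the largest value of $k$. We have $k_*\ge1$, because $q$ is not radial. Choose a nonzero $h=h_{j,k_*}$.

By (12), $h$ is not identically zero on the compact connected analytic manifold $\mathcal N$. Its order of vanishing is therefore bounded. So every point of $\mathcal N$ lies within $M^{-c}$ of a point where $|h|\ge M^{-1/2}$, and it suffices to treat such points $\xi$.

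Put $y(t)=M\xi+t\bar\xi/(2M)$, so that $y\cdot y=t$. Consider the polynomial

$$Q(t)=t^dq\big(y(t)/t\big)=\sum t^{d-j-k}h_{j,k}(y(t)).$$

For a large fixed $C_0$, we have $|q(y/t)-1|<1/2$ on $|t|=C_0M$. By Rouché's theorem, $Q$ has exactly $d$ zeros $t_i$ inside this circle.

Suppose that they all satisfy $|t_i|\le M^{1/(4d)}$. The maximum principle for $Q/\prod(t-t_i)$ then gives $|Q|\le CM^{1/4}$ on $|t|=1$. But on that circle

$$Q(t)=M^{k_*}\sum_jt^{d-j-k_*}h_{j,k_*}(\xi)+O(M^{k_*-1}),$$

so $\max|Q|\ge M^{1/2}/2$, a contradiction. Hence $Q$ has a zero with $M^{1/(4d)}\le|t|\le C_0M$. Take $x=y(t)/t$ and a point $(x,r)\in X$ above it. Then $r^2=1/t$ and $x/r^2=y(t)$, and the bounds follow. ∎

### 5.3 Proof of Theorem 5.1

If the theorem fails, there is a family $U$ with $\|U(0)\|_{\mathbf H}=1$ whose trace on $\Gamma$ is negligible. We show that $U$ is negligible in $\mathbf L^2(\Omega)$, which is a contradiction.

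*Step 1: high degrees.* Fix $R>1$ with $\{r\le R\}\subset\Omega$, and let $L=\lceil7\beta a\rceil$. Let $\Pi$ project vector fields in this ball onto their components of degree at most $L$ under the action of $SO(3)$. It commutes with the equations. The Cartesian components of $\Pi U$ contain only spherical harmonics of degree at most $L+1$. Those of $U^\sharp=U-\Pi U$ contain only degrees at least $L$.

Test the equation for $U^\sharp$ against $\overline{U^\sharp}$ in $\Omega^-$. With norms in $L^2(\Omega^-)$, this gives

$$\nu^-L^2\|U^\sharp\|^2\le\nu^-\|\nabla U^\sharp\|^2\le\rho^-\|\partial_s^2U^\sharp\|\,\|U^\sharp\|+\|\nu^-\partial_nU^\sharp-p^\sharp n\|_{L^2(\Gamma)}\|U\|_{L^2(\Gamma)}.$$

By (8) and Lemma 5.2, this implies (9). So $U^\sharp$ is negligible in $\Omega^-$. By Lemma 5.3 it is negligible in $\{r<R\}$, after decreasing $R$.

*Step 2: continuation to the wall.* In $\Omega^+$, the field $v_j$ is the sum of the harmonic field $\omega_j^{-2}\nabla p_j$ and a solution of $(\Delta+\omega_j^2)w=0$. The Helmholtz solutions of degree $l$ are spanned by the spherical Hankel waves $e^{\pm i\omega r}\,\Theta_l(\mp i\omega r)\,r^{-2l-1}P(x)$, where $P\in\mathcal H_l$ and

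$$\Theta_l(z)=\sum_{k=0}^l\frac{z^k}{k!}\prod_{i=0}^{k-1}\frac{2l-2i}{2l-i}.$$

Note that $\Theta_l(0)=1$ and that the $k$-th coefficient lies in $[0,1/k!]$. For $1<r<R$ we can therefore write

$$\Pi U(x,s)=F_-(x,r,s-r)+F_0(x,r,s)+F_+(x,r,s+r),\tag{13}$$

where

$$F_\pm=\sum_{l\le L+1}r^{-2l-1}\Theta_l(\mp r\partial_s)P_l^\pm(x,s),\qquad F_0=\sum_{l\le L+1}\big(P_l^0(x,s)+r^{-2l-1}P_l^1(x,s)\big).$$

The coefficients take values in $\mathcal H_l^3$, and $F_0(x,|x|,s)$ is curl free and divergence free.

The coefficients are moderate. They are obtained from the Cauchy data at $r=1$ by solving $2\times2$ systems with entries $O(e^{Ca})$. The determinants are Wronskians, of modulus $2l+1$ or $2\omega_j^{2l+1}/((2l-1)!!)^2\ge e^{-Ca\log a}$.

Formula (13) extends $\Pi U$ to a family that is holomorphic and moderate near each point of $\mathbb R^3\setminus\{0\}$. By Lemma 5.4 and the connectedness of $\Omega^+$, the negligibility of $U-\Pi U$ propagates up to $K$. Since $U=0$ on $K$, the family $\Pi U$ is negligible on $K$.

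*Step 3: separating the three terms.* Each of $r^{2L+3}F_\pm$ and $r^{2L+3}F_0$ is a polynomial in $(x,r)$ of degree $O(a)$. For $s\in[-1,1]$ put

$$E(x,r)=r^{2L+3}\big(F_-(x,r,s)+F_0(x,r,s+r)+F_+(x,r,s+2r)\big).$$

Step 2 and Lemma 5.2 give $|E|\le e^{-a^{1+\delta}}$ on $K$, for some new $\delta>0$. Let $N=\lceil a^{1+\delta/2}\rceil$ and $M=a^\epsilon$, with $0<\epsilon<\delta/8$.

Replace $e^{i\omega_jr}$ and $e^{2i\omega_jr}$ in $E$ by their Taylor polynomials of degree $N$. This produces a polynomial $E_N$ of degree at most $2N$, with

$$|E-E_N|\le e^{Ca\log a}(CaM/N)^N\le a^{-\delta N/4}\quad\text{on }K\cup X_M^+.$$

By (10), $|E_N|\le M^{CN}(e^{-a^{1+\delta}}+a^{-\delta N/4})$ on $X_M^+$, where $C$ is independent of $\epsilon$. For $\epsilon$ small enough we obtain $|E|\le e^{-N}$ on $X_M^+$.

On $X_M^+$ we have $\operatorname{Im}r\ge M-1$. By (8), the last two terms of $E$ are at most $e^{Ca\log a-a(M-1)/2}$ there. Hence $|r^{2L+3}F_-|\le e^{-aM/4}$ on $X_M^+$. This polynomial has degree $O(a)$, so (11) shows that $F_-$ is negligible on $K$.

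Exchanging the signs gives the same conclusion for $F_+$. By (13) it also holds for $F_0$.

*Step 4: the wave coefficients.* Now take $M=a^{5/c}$, with $c$ as in Lemma 5.6. Fix a sign. The family $f(s)=(M^lP_l^\pm(\cdot,s))_{l\le L+1}$ is moderate for the norm $\max_l\sup_{\mathcal N}|\cdot|$.

Given $\xi\in\mathcal N$, let $(x,r)$ be the point from Lemma 5.6, and put $\xi'=x/(Mr^2)$. By homogeneity,

$$rF_\pm(x,r,s)=\sum_l\Theta_l(\mp r\partial_s)\,M^lP_l^\pm(\xi',s).$$

By Step 3, (10) and Lemma 5.2, the left side is at most $e^{-a^{1+\eta}}$ for $|s|\le a^\eta$, with $\eta>0$ independent of $\xi$.

We have $|r|\le a^{-5}$ and $|\xi'-\xi|\le a^{-5}$. Use Cauchy's estimates to replace $\Theta_l$ by $1$, and (12) to replace $\xi'$ by $\xi$. This gives

$$\Big|\sum_lM^lP_l^\pm(\xi,s)\Big|\le Ca^{-2}\sup_{|t|\le1/a}\|f(s+t)\|+e^{-a^{1+\eta}}.$$

The set $\mathcal N$ is invariant under $\xi\mapsto e^{i\vartheta}\xi$. Taking Fourier coefficients in $\vartheta$, we get the same bound for each term of the sum, and thus for $\|f(s)\|$. By Lemma 5.2, $f$ is negligible. By (12), so are the first and third terms of (13) in $\{1<r<R\}$.

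*Step 5: the harmonic part.* The field $F_0$ is negligible on $K$. So it is negligible, with its tangential derivatives, on a neighbourhood in $\{q=0\}$ of an interior point of $K$. These derivatives determine the normal derivative, because $\nabla F_0$ is symmetric and trace free.

The linear Cauchy–Kovalevskaya estimate for $\Delta F_0=0$ then shows that $F_0$ is negligible near that point. This propagates to compact subsets of $\mathbb R^3\setminus\{0\}$. Hence $\Pi U$ and $U$ are negligible in $\{1<r<R\}$. By Lemma 5.3 and interpolation, $U$ is negligible in $\mathbf H^1(\Omega^-)$.

*Step 6: conclusion.* Let $A_0$ be the one-fluid Stokes operator in $\Omega$, with unit coefficients. By Step 5, $\partial_s^2U+A_0U$ is negligible in $\mathbf V'$. Let $\Pi_0$ be the spectral projector of $A_0$ on $[0,49a^2]$. Then $(1-\Pi_0)U$ satisfies (9) in $\mathbf L^2(\Omega)$, so it is negligible. Consequently $\Pi_0U$ is negligible in $\mathbf L^2(\Omega^-)$.

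The spectral inequality of Chaves-Silva and Lebeau [CL16, Theorem 3.1], valid in smooth bounded connected domains, states that

$$\|\Pi_0\phi\|_{\mathbf L^2(\Omega)}\le Ce^{Ca}\|\Pi_0\phi\|_{\mathbf L^2(\Omega^-)}\quad\text{for all }\phi.$$

So $U$ is negligible in $\mathbf L^2(\Omega)$. ∎

## 6 Controllability to rest

**Theorem 6.1.** *Assume (A). Let $T>0$, $u_0\in\mathbf V$, and $Z_0,Z_1\in\mathbf H^{5/2}(\Gamma)$ with $\int_\Gamma(Z_1-Z_0)\cdot n=0$. There is $g\in C([0,T];\mathbf H^{1/2}(\Gamma))$ such that the solution of (1) satisfies $u(T)=0$ and $Z(T)=Z_1$.*

*Proof. Step 1: all frequencies below $\Lambda$.* We claim that, for large $\Lambda$, every sum $U(s)=\sum_{\omega_j\le\Lambda}\alpha_j\cos(\omega_js)v_j$ satisfies

$$\|U(0)\|_{\mathbf H}\le e^{\Lambda^{3/2}}\sup_{s\in\mathbb R,\ |s|\le\Lambda^{3/4}}\|U(s)\|_{\mathbf H^{-2}(\Gamma)}.\tag{14}$$

Assume that $\max|\alpha_j|=1$, attained at a frequency $a$. Convolving with $(\ell\sqrt\pi)^{-1}e^{ias-s^2/(4\ell^2)}$ gives

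$$\tilde U(s)=\sum_j\sum_\pm\alpha_je^{-\ell^2(a\mp\omega_j)^2}e^{\pm i\omega_js}v_j.$$

If $a$ exceeds a large constant $a_1$, take $\ell=1$. The terms with $\pm\omega_j\notin[a/2,2a]$ contribute $O(e^{-a^2/5})$ on $\Gamma$, and Theorem 5.1 with $\delta=1/4$ applies to the others.

If $a\le a_1$, the sum of the terms of frequency $a$ has a trace bounded below, since there is no hidden mode. It dominates the other terms for a fixed large $\ell$.

In both cases $\sup_{[-1,1]}\|\tilde U\|_{\mathbf L^2(\Gamma)}\ge\frac12e^{-\Lambda^{5/4}}$. The values of $U$ at $|s|>\Lambda^{3/4}$ contribute only $O(e^{-c\Lambda^{3/2}})$ to the convolution. So $\|U(s)\|_{\mathbf L^2(\Gamma)}\ge ce^{-\Lambda^{5/4}}$ for some $|s|\le\Lambda^{3/4}$. Both $\|U(0)\|_{\mathbf H}$ and $\|U(s)\|_{\mathbf H^2(\Gamma)}$ are at most $\Lambda^C$, and (14) follows by interpolation.

*Step 2: null controllability of the velocity.* We use a transmutation kernel as in [EZ11]. Let $\tau=\Lambda^{-1/8}$. Let $\chi\ge0$ be of Gevrey order $15/14$, supported in $(0,1)$, with integral $1$. Put $\chi_\tau=\tau^{-1}\chi(\cdot/\tau)$ and

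$$k(t,s)=\sum_{m\ge0}(-1)^m\chi_\tau^{(m)}(t)\frac{s^{2m}}{(2m)!}.$$

For $|s|\le\Lambda^{3/4}$,

$$\|k(\cdot,s)\|_{H_0^2(0,\tau)}\le C\tau^{-3}\sum_m\frac{(C\Lambda^{13/8})^m}{(m!)^{13/14}}\le e^{C\Lambda^{7/4}}.$$

Integration by parts gives

$$\int k(t,s)e^{-\omega^2t}\,dt=\cos(\omega s)\int\chi_\tau(t)e^{-\omega^2t}\,dt,$$

and the last integral is at least $e^{-\omega^2\tau}$. Let $\phi$ have frequencies at most $\Lambda$. Applying (14) to $\int k(t,s)e^{-tA}\phi\,dt$ yields

$$\|e^{-\tau A}\phi\|_{\mathbf H}\le e^{C\Lambda^{7/4}}\|B^*e^{-tA}\phi\|_{H^{-2}(0,\tau;\mathbf H^{-2}(\Gamma))}.$$

Consider $y'+Ay=Bb$ with $y(0)\in\mathbf H$. By duality, some $b\in H_0^2(0,\tau;\mathbf H^2(\Gamma))$, of norm at most $e^{C\Lambda^{7/4}}\|y(0)\|$, removes the frequencies $\omega_j\le\Lambda$ at time $\tau$. After a free evolution of the same length,

$$\|y(2\tau)\|\le e^{C\Lambda^{7/4}-\Lambda^{15/8}}\|y(0)\|.$$

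Following Lebeau and Robbiano [LR95], repeat this with $\Lambda=2^m$ for $m\ge m_0$. The states tend to $0$, the norms of the controls are summable, and the total time is as small as we wish when $m_0$ is large. So this equation is null controllable in any time, with controls that are $H_0^2$ in time and take values in $\mathbf H^2(\Gamma)$.

*Step 3: the displacement.* We apply Step 2 to a primitive of $u$. Put $y_0=-A^{-1}u_0$, whose trace is in $\mathbf H^{5/2}(\Gamma)$. Let $y_1\in\mathbf V$ solve the stationary Stokes equations in $\Omega^\pm$ with trace $Z_1-Z_0+B^*y_0$ on $\Gamma$. Then $Ay_1=Bb_1$ with $b_1\in\mathbf H^{3/2}(\Gamma)$.

Solve $y'+Ay=Bb$ with $y(0)=y_0$, choosing $b$ as follows.

- On $[0,T/3]$, let $b=\vartheta(t)b_1$, where $\vartheta$ is smooth, equal to $0$ near $0$ and to $1$ near $T/3$.
- On $[T/3,2T/3]$, let $b-b_1$ be a null control for $y(T/3)-y_1$.
- On $[2T/3,T]$, let $b=b_1$.

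Then $b\in H^2(0,T;\mathbf H^{3/2}(\Gamma))$, and $y=y_1$ for $t\ge2T/3$. The functions

$$u=y',\qquad Z=Z_0+B^*(y-y_0),\qquad G=b'$$

solve (2), with $u(0)=u_0$, $u(T)=0$ and $Z(T)=Z_1$.

Finally, $u-A^{-1}BG$ solves the same evolution equation with a source in $L^2(0,T;\mathbf H)$ and initial value $u_0$. So $u\in C([0,T];\mathbf V)$. Elliptic regularity for $Ay=Bb-u$ gives $Z\in C([0,T];\mathbf H^{5/2}(\Gamma))$. Hence $g=G-\mu\Delta_\Gamma Z$ has the stated regularity. ∎

## References

[ADN64] S. Agmon, A. Douglis, L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* 17 (1964).

[CL16] F. W. Chaves-Silva, G. Lebeau. Spectral inequality and optimal cost of controllability for the Stokes system. *ESAIM Control Optim. Calc. Var.* 22 (2016).

[Cou22] S. Court. Feedback stabilization of a two-fluid surface tension system modeling the motion of a soap bubble at low Reynolds number: the two-dimensional case. arXiv:2205.15092.

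[Cou23] S. Court. Approximate controllability of a 2D linear system related to the motion of two fluids with surface tension. arXiv:2306.16908.

[DS21] I. V. Denisova, V. A. Solonnikov. *Motion of a Drop in an Incompressible Fluid.* Birkhäuser, 2021.

[Dol73] S. Dolecki. Observability for the one-dimensional heat equation. *Studia Math.* 48 (1973).

[Ebe93] P. Ebenfelt. Singularities of the solution to a certain Cauchy problem and an application to the Pompeiu problem. *Duke Math. J.* 71 (1993).

[EZ11] S. Ervedoza, E. Zuazua. Sharp observability estimates for heat equations. *Arch. Ration. Mech. Anal.* 202 (2011).

[FMW23] M. M. Fall, I. A. Minlend, T. Weth. The Schiffer problem on the cylinder and on the 2-sphere. arXiv:2303.17036.

[Fat66] H. O. Fattorini. Some remarks on complete controllability. *SIAM J. Control* 4 (1966).

[GL17] J. Galkowski, M. Léautaud. Control from an interior hypersurface. arXiv:1711.03939.

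[LR95] G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20 (1995).

[LZ96] J.-L. Lions, E. Zuazua. Approximate controllability of a hydro-elastic coupled system. *ESAIM Control Optim. Calc. Var.* 1 (1996).

[Mor66] C. B. Morrey. *Multiple Integrals in the Calculus of Variations.* Springer, 1966.

[Sad83] A. Sadullaev. An estimate for polynomials on analytic sets. *Math. USSR Izv.* 20 (1983).

[Wat44] G. N. Watson. *A Treatise on the Theory of Bessel Functions.* 2nd ed., Cambridge University Press, 1944.
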